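# The Optimal Number of Boosting Iterations for r-of-k Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An r-of-k function answers $+1$ exactly when at least $r$ of its $k$ relevant variables are true. Hatano and Watanabe proved that InfoBoost finds a hypothesis consistent with $m$ examples of such a function in $O(kr\log m)$ iterations, and they conjectured that this is tight. We give a faster boosting algorithm and show that it is optimal, including the leading constant. Let $K=r(k-r+1)$, and let $C=\Theta(1/K)$ be the Chernoff information between coins of bias $r/k$ and $(r-1)/k$. Uniformly in $r$ and $k$, as $m/K\to\infty$, exactly $(1+o(1))\ln(m/K)/C$ iterations are necessary and sufficient to obtain a consistent linear threshold function. We also prove the conjecture for all $m\ge k^2$: InfoBoost needs $\Theta(K\log m)$ iterations in the worst case. For majority functions, it can therefore be slower than the new algorithm by a factor of order $\log k$.

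## 1 Introduction

A boosting algorithm repeatedly reweights a sample, asks a weak learner for a base hypothesis, and finally takes a weighted vote of the answers. If each answer has advantage $\gamma$ over random guessing, AdaBoost [FS97] fits $m$ examples in $O(\gamma^{-2}\log m)$ iterations. The factor $\gamma^{-2}$ is unavoidable in general [Fre95], but it can be reduced when the base hypotheses behave differently on the two classes.

Disjunctions of $k$ variables are the basic example. With single variables as base hypotheses we have $\gamma=\Theta(1/k)$, so the general bound is $O(k^2\log m)$. Hatano and Warmuth [HW04a] obtained $O(k\log m)$ for InfoBoost [Asl00, SS99]. Hatano and Watanabe [HW04b] extended this to $O(kr\log m)$ for r-of-k functions, with the constant 1024, and conjectured that the order is tight. For disjunctions, however, greedy covering needs only $k\ln(m/k)+O(k)$ steps when $m\ge k$. We ask what the counterpart of this sharper bound is for general $r$.

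Let $K$ and $C$ be as in the abstract, so that $1/C\le 8K\le 8kr$, and put $L=\ln(e+mC)$. We show that the optimal number $T$ of iterations satisfies

$$\frac{L-3\ln L-O(1)}{C}\;\le\;T\;\le\;\frac{L+7\ln L+O(1)}{C}$$

for all $r,k,m$ (Theorems 2 and 5). A variant that knows neither $r$ nor $k$, and selects base hypotheses by InfoBoost's rule, takes $O(K\log(2+m/K))$ iterations (Corollary 4).

These bounds cannot be reached by analyzing InfoBoost more carefully. It needs $\Theta(K\log m)$ iterations for every $m\ge k^2$, as conjectured, and we determine its leading constant for large $m$ (Theorem 6). For instance, on $k^2$ examples of a majority function it can take $\Omega(k^2\log k)$ iterations, while our algorithm takes $O(k^2)$.

The closest earlier work on the logarithmic factor is by Grønlund, Larsen and Mathiasen [GLM19]. They sparsify a vote to $O(\gamma^{-2}\log(2+m\gamma^2))$ terms after running $O(\gamma^{-2}\log m)$ boosting iterations. In our setting this gives $O(k^2\log(2+m/k^2))$ terms and saves no iterations. Rates of the form $\ln m$ divided by a relative entropy occur in the work of Young [You95] and of Freund and Schapire [FS99]. Klein and Young [KY15] proved iteration lower bounds for packing and covering, up to constant factors, in the range of fewer than $\sqrt m$ iterations. Fewer calls are possible if the output need not be a weighted vote [AGHM21, PT26]; like [HW04b], we consider weighted votes.

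The technical difficulty is that after $L/C$ iterations of exponential weighting, about $1/C$ examples may still be wrong. We protect each endangered example by a linear constraint on all later updates. We also keep the updates mutually orthogonal, and this makes the protection almost free for the other examples. Constraining endangered rows is an idea from discrepancy theory [Spe85, LM15]. We also borrow totally corrective updates [KW99] and the determinant counting used for the second-order Perceptron [CCG05].

## 2 Preliminaries

Variables take values in $\{0,1\}$ and labels in $\{-1,+1\}$. A *sample* is a sequence $(x_1,y_1),\dots,(x_m,y_m)$. Unless stated otherwise, it is labeled by an r-of-k function, where $k\ge2$ and $1\le r\le k$. All constants hidden in $O,\Omega,\Theta$ are absolute. Define

$$\beta(p,q)=\sqrt{pq}+\sqrt{(1-p)(1-q)},\qquad C(p,q)=\sup_{0<s<1}-\ln\big(p^sq^{1-s}+(1-p)^s(1-q)^{1-s}\big).$$

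Unless another pair $(p,q)$ is specified, we put

$$p=\frac rk,\quad q=\frac{r-1}k,\quad K=r(k-r+1),\quad B=-\ln\beta(p,q),\quad C=C(p,q),\quad L=\ln(e+mC).$$

**Fact 1.** We have $\beta(p,q)^2\ge1-1/K$ and $1/(8K)\le B\le C\le2B\le2/K$. For $r=1$, $C=2B=-\ln(1-1/k)$.

Indeed, $1-\beta(p,q)^2=(\sqrt K+\sqrt{K-k})^{-2}$. The function of $s$ in the definition of $C$ is concave and nonnegative, and it equals $B$ at $s=1/2$.

For $0<q<p<1$, there is a $\theta\in(q,p)$ with $\mathrm{KL}(\theta\|p)=\mathrm{KL}(\theta\|q)=C(p,q)$, where KL is the binary relative entropy [CT06, Section 11.9]. Let $P,Q,R$ be the Bernoulli distributions with means $p,q,\theta$. Then for $\xi\in\{0,1\}$,

$$\frac{R(\xi)}{P(\xi)}=e^{C-a_+(\xi-\theta)},\qquad \frac{R(\xi)}{Q(\xi)}=e^{C+a_-(\xi-\theta)},\tag{1}$$

where $a_+=\ln\frac{p(1-\theta)}{\theta(1-p)}>0$ and $a_-=\ln\frac{\theta(1-q)}{q(1-\theta)}>0$.

A *weak learner* receives nonnegative weights $D_1,\dots,D_m$ and returns a variable $h$. Let $\pi_i=p$ for positive examples and $\pi_i=q$ for negative ones. The weak learner is *admissible* if its answers always satisfy

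$$\sum_iD_i\,y_i\,(h(x_i)-\pi_i)\ge0.\tag{2}$$

Inequality (2) holds on average over the relevant variables. Its left side is maximized by a variable of least weighted error, so error minimization is admissible. A *boosting algorithm* sees the labels and the values of the returned variables on the sample, and outputs a linear threshold function of these variables. An *iteration* is one call to the weak learner.

InfoBoost starts with the uniform distribution on the sample. For a variable or constant $h$, let $W_{y,\xi}$ be the weight of the examples with label $y$ and $h=\xi$. Let $W_y$ be the weight of class $y$, and put $p_h=W_{+,1}/W_+$ and $q_h=W_{-,1}/W_-$. In iteration $t$, InfoBoost selects an $h_t$ minimizing

$$Z(h)=2\sum_\xi\sqrt{W_{+,\xi}W_{-,\xi}}=2\sqrt{W_+W_-}\;\beta(p_h,q_h).$$

It sets $Z_t=Z(h_t)$ and $\varphi_t(\xi)=\frac12\ln(W_{+,\xi}/W_{-,\xi})$, and multiplies the weight of example $i$ by $e^{-y_i\varphi_t(h_t(x_i))}/Z_t$. The output is the sign of $G=\sum_t\varphi_t\circ h_t$. An infinite $\varphi_t(\xi)$ decides the examples concerned permanently; the output is then still a linear threshold function of the selected variables.

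**Theorem 1** [SS99, Asl00]. The training error of InfoBoost is at most $\frac1m\sum_ie^{-y_iG(x_i)}=\prod_tZ_t$.

**Fact 2.** Let $q<p$ be arbitrary. Suppose that, among some $N$ variables, every positive example has at least $pN$ ones and every negative example has at most $qN$ ones. Then under any distribution that gives weight to both classes, one of these variables has $\beta(p_h,q_h)\le\beta(p,q)$.

To see this, note that the average of $p_h$ is at least $p$ and the average of $q_h$ is at most $q$. The function $\beta$ is jointly concave, and it decreases when its arguments move apart.

## 3 Main Result

**Theorem 2.** There is a deterministic boosting algorithm that, given $r$, $k$ and any admissible weak learner, finds a consistent linear threshold function in at most

$$\frac{L+7\ln L+O(1)}{C}$$

iterations. It performs $\mathrm{poly}(m,k)$ operations on real numbers.

We derive this from a general statement. For any $0<C\le\ln2$, a *$C$-oracle* receives nonnegative weights $D\in\mathbb R^m$ and returns $b\in\mathbb R^m$ such that the numbers $g_i=e^{C-b_i}-1$ satisfy

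$$-\tfrac12\le g_i\le1\qquad\text{and}\qquad\sum_iD_ig_i\le0.\tag{3}$$

One should think of $b_i$ as the margin of a base hypothesis on example $i$. We seek a combination of the answers whose margins $F_i=\sum_t\alpha_tb_{t,i}$ are all positive. The classical choice $\alpha_t=1$, $D_i=e^{-F_i}$ gives $\sum_ie^{-F_i}\le me^{-tC}$, and so it succeeds after $\lfloor(\ln m)/C\rfloor+1$ calls. We replace $m$ by $mC$ while keeping the coefficient $1/C$.

**Theorem 3.** Let $0<C\le\ln2$ and $L=\ln(e+mC)$. With any $C$-oracle, the algorithm of Figure 1 stops after at most $(L+7\ln L+O(1))/C$ calls, and then $F_i>0$ for all $i$.

Fix a sufficiently large absolute constant $c_0$, and put

$$\Lambda=L+7\ln L+c_0,\qquad\varepsilon=1/\Lambda,\qquad H=e^{\Lambda-14},\qquad U=\lceil\log_4(1/C)\rceil.$$

For each coordinate of an answer, define $\kappa=g+b=C+g-\ln(1+g)$. On $[-\frac12,1]$ we have $g^2/8\le g-\ln(1+g)\le g^2$ and $\ln^2(1+g)\le2g^2$. Together with $C\le\ln 2$, this gives

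$$C+g^2/8\le\kappa\le C+g^2,\qquad\kappa\le1,\qquad b^2\le32\kappa,\qquad|b|\le2.\tag{4}$$

The algorithm keeps *copies* $(i,u)$, $0\le u\le U$, of each example $i$. A copy has a *weight* $w$, a *level* $l\ge0$ and a *rate* $\rho=2^{l-u}$. At every moment, $D_i$ denotes the sum of $\rho w$ over the undeleted copies of example $i$. Copies with large $u$ serve examples whose margins fluctuate strongly. A copy that becomes heavy moves up one level and receives a constraint, which we call a *guard*.

The rows of a square matrix $M$ are the guards and the previous update directions $z_s$. It has one column for each guard and one for each iteration. We write $z(j)$ for the entry of $z$ in column $j$. Norms are Euclidean.

---

**Given:** $m$, $C$ and a $C$-oracle.

1. Give each copy $(i,u)$ level $0$ and weight $2^{-u}$. Set all $\alpha_s$ and all counters $\Gamma_i$ to $0$. Let $M$ be the empty matrix.

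2. For $t=1,2,\dots$, do the following, and stop once $\tau_1+\dots+\tau_t\ge\Lambda/C$.

   **a)** Apply these two rules, with priority to the first, until neither applies.

   *Promotion.* If a copy $(i,u)$ has $w\ge2^{u+l+2}H$, increase $l$ by one. With the new $l$ and $\rho$, set $w=2^{u+l}H$. Append a zero column to $M$, and then append a guard row. This row has $1$ in the new column, $\rho\tau_sb_{s,i}$ in the column of each iteration $s<t$, and $0$ elsewhere.

   *Correction.* If $E_s=\sum_iD_ib_{s,i}$ has $|E_s|>t^{-3}$ for some $s<t$, let $\eta=\mathrm{sign}(E_s)/(32m^3t^3)$. Add $\eta$ to $\alpha_s$, and multiply the weight of each copy $(i,u)$ by $e^{-\rho\eta b_{s,i}}$.

   **b)** Query the oracle with $D$, obtaining $b_t$ and hence $g_t,\kappa_t$. Define a vector $v$ indexed by the rows of $M$. At a guard created with rate $\rho'$ for a still undeleted copy $(i,u)$, its entry is $\rho'b_{t,i}$. All other entries are $0$.

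   **c)** Let $\tau_t$ be the largest $\tau\le1-\varepsilon$ such that
   $$\tau\|M^{-1}v\|\le\Lambda^{-3},\qquad\text{and}\qquad\tau\rho\kappa_{t,i}\le\varepsilon\ \text{ for every copy $(i,u)$ of level at least }1.$$
   Let $z_t=(-\tau_tM^{-1}v,\,1)$. Append to $M$ the column $\tau_tv$, as the column of iteration $t$, and then the row $z_t$.

   **d)** Add $\tau_sz_t(s)$ to $\alpha_s$ for each $s\le t$. This increases $F_i$ by $\Delta_{t,i}=\sum_{s\le t}\tau_sz_t(s)b_{s,i}$. Multiply the weight of each copy $(i,u)$ by $1+\rho(\tau_t\kappa_{t,i}-\Delta_{t,i})$.

   **e)** Add $\tau_t\kappa_{t,i}$ to each $\Gamma_i$. Delete every copy $(i,u)$ with $\Gamma_i\ge4^u\Lambda^3$. Its guards stay in $M$.

3. Output the coefficients $\alpha_t$.

**Figure 1:** The boosting algorithm

---

The copy $(i,U)$ is never deleted, since $\Gamma_i\le\Lambda/C+1<4^U\Lambda^3$. We begin with the properties of the directions $z_t$, which we pad with zeros as $M$ grows.

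**Lemma 1.** The matrix $M$ is always invertible, with $\det M=\prod_s\|z_s\|^2$. For every vector $\omega$,

$$\sum_t\langle z_t,\omega\rangle^2\le(1+\Lambda^{-6})\|\omega\|^2.\tag{5}$$

Moreover, the following hold for each copy $(i,u)$ present in step d) of iteration $t$.

(i) If its level is $0$, then $d_t=\rho(\tau_tb_{t,i}-\Delta_{t,i})$ satisfies $|d_t|\le6\Lambda^{-3/2}$.

(ii) If its level is positive, then $\rho\Delta_{t,i}=-z_t(j)$, where $j$ is the column of its latest guard. In particular, $|\rho\Delta_{t,i}|\le\Lambda^{-3}$.

(iii) Its multiplier in step d) lies in $[1/4,3]$.

**Proof.** A promotion does not change the determinant. By the Schur complement formula, step c) multiplies it by $1+\tau_t^2\|M^{-1}v\|^2=\|z_t\|^2\le1+\Lambda^{-6}$. Also, $z_t$ is orthogonal to every row of $(M\mid\tau_tv)$. Hence the $z_t$ are pairwise orthogonal, and (5) is Bessel's inequality. Orthogonality to the latest guard of the copy is (ii).

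For (i), we have $\Gamma_i<4^u\Lambda^3$ before iteration $t$. By the Cauchy–Schwarz inequality and (4),

$$|d_t|=2^{-u}\Big|\sum_{s<t}z_t(s)\tau_sb_{s,i}\Big|\le2^{-u}\Lambda^{-3}\sqrt{32\cdot4^u\Lambda^3}\le6\Lambda^{-3/2}.$$

At level $0$ the multiplier is $1+\rho\tau_tg_{t,i}+d_t$. At a positive level it is within $2\varepsilon$ of $1$. This gives (iii). □

Next we show that promotions are rare. Let $\Phi$ be the total weight of the undeleted copies. Let $N$ be the sum of $2^{u+l}$ over all promotions so far, where $l$ is the level after the promotion.

**Lemma 2.** At all times $\Phi+HN\le4m$, and every copy satisfies $0<w\le12\cdot2^{u+l}H$. Step a) ends after $\mathrm{poly}(m,t)$ applications of its rules.

**Proof.** Initially $\Phi<2m$. A promotion to level $l$ lowers $\Phi$ by at least $2^{u+l}H$, so it does not increase $\Phi+HN$. Neither does a deletion. By (3) and the stopping condition of step a), step d) changes $\Phi$ by

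$$\sum_iD_i(\tau_t\kappa_{t,i}-\Delta_{t,i})=\tau_t\sum_iD_ig_{t,i}-\sum_{s<t}\tau_sz_t(s)E_s\le t^{-2}.$$

These increases total less than $2\le2m$.

Now consider a correction, and assume inductively that $\Phi+HN\le4m$. Every rate is then at most $\max(1,4m/H)\le m$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, the change in $\Phi$ is at most

$$-|\eta|t^{-3}+4m(2m\eta)^2=-\frac1{64m^3t^6}.$$

This proves the invariant and bounds the number of corrections. The invariant also bounds the number of promotions. Finally, weights are multiplied only when no promotion is pending, and always by a positive factor of at most $3$. □

**Lemma 3.** The number of iterations is at most $(L+7\ln L+O(1))/C$.

**Proof.** In each iteration, one of the three restrictions on $\tau_t$ holds with equality. We count the three kinds in any finite initial part of the run.

(Case 1: $\tau_t=1-\varepsilon$) By the stopping rule, there are at most $\Lambda/((1-\varepsilon)C)+1\le(\Lambda+3)/C$ such iterations.

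(Case 2: $\|z_t\|^2=1+\Lambda^{-6}$) Lemma 1 and Hadamard's inequality give

$$\prod_t\|z_t\|^2=\det M\le\prod_t\|z_t\|\prod_{\text{guards }f}\|f\|.$$

By (4), the guard created for the copy $(i,u)$ at level $l$ satisfies

$$\|f\|^2\le1+4^{l-u}\cdot32(4^u\Lambda^3+1)\le65\cdot4^l\Lambda^3.$$

Thus $\ln\|f\|=O(2^l\Lambda)$, and $\sum_t\ln\|z_t\|=O(\Lambda N)$. Since every $\|z_t\|\ge1$, there are $O(\Lambda^7N)$ such iterations.

(Case 3: $\tau_t\rho\kappa_{t,i}=\varepsilon$ for a copy $(i,u)$ of level $l\ge1$) Here $\Gamma_i$ increases by $\varepsilon2^{u-l}$. For a given copy and level, this happens at most $2\cdot2^{u+l}\Lambda^4$ times before the copy is deleted. So there are at most $2\Lambda^4N$ such iterations.

By Lemma 2, $N\le4m/H=O(1/(CL^7))$. Since $\Lambda=O(L)$, the last two cases contribute $O(1/C)$. □

**Lemma 4.** When the algorithm stops, $F_i>0$ for every $i$.

**Proof.** Fix $i$, and let $u$ be the least index such that $(i,u)$ is never deleted. The promotions of this copy divide the run into stages, one for each level. Consider one stage, with rate $\rho$. Let $w_0$ and $w_1$ be the weights of the copy at its beginning and end. Let $\tau^\circ$, $\Gamma^\circ$ and $F^\circ$ be the increments of $\sum_t\tau_t$, $\Gamma_i$ and $F_i$ during the stage. A correction changes $\ln w$ by exactly $-\rho$ times the change in $F_i$, so only step d) needs an estimate.

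(Case 1: level $l\ge1$) We use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the restriction $\rho\tau_t\kappa_{t,i}\le\varepsilon$, and Lemma 1(ii). They show that step d) increases $\ln w$ by at least

$$(1-2\varepsilon)\rho\tau_t\kappa_{t,i}-\rho\Delta_{t,i}-2z_t(j)^2.$$

The column $j$ is fixed during the stage, so $\sum_tz_t(j)^2\le2$ by (5). Hence

$$\ln(w_1/w_0)\ge\rho\big((1-2\varepsilon)\Gamma^\circ-F^\circ\big)-4.$$

Since $w_1/w_0\le12$ and $\Gamma^\circ\ge C\tau^\circ$, we get

$$F^\circ\ge(1-3\varepsilon)C\tau^\circ+\varepsilon\Gamma^\circ-7\cdot2^{u-l}.\tag{6}$$

(Case 2: level $0$) The iterations of this stage form an initial segment of the run. Let $\omega$ have the entry $\omega(t)=\rho\tau_tb_{t,i}$ for these iterations, and $0$ elsewhere. Then in this stage

$$\rho\Delta_{t,i}=\langle z_t,\omega\rangle,\qquad d_t=\omega(t)-\langle z_t,\omega\rangle,\qquad\|\omega\|^2\le32\rho\Gamma^\circ.$$

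Apply Lemma A of the Appendix with $\sigma=\rho\tau_t$ and $d=d_t$. It shows that step d) increases $\ln w$ by at least

$$\rho\tau_t\Big(C+\frac\varepsilon8(\kappa_{t,i}-C)\Big)-\rho\Delta_{t,i}+\frac{\omega(t)^2-\langle z_t,\omega\rangle^2}2-|d_t|\big(65\rho\tau_t\kappa_{t,i}+8d_t^2\big).$$

By (5), the third terms sum to at least $-16\Lambda^{-6}\rho\Gamma^\circ$. This is the point where orthogonality preserves the leading constant. Again by (5), $\sum_td_t^2\le6\|\omega\|^2$, so by Lemma 1(i) the last terms sum to at least $-O(\Lambda^{-3/2})\rho\Gamma^\circ$. Because $c_0$ is large, these two losses together are at most $\varepsilon\rho\Gamma^\circ/16$. Since $w_1/w_0\le12\cdot4^uH$, we obtain

$$F^\circ\ge(1-\varepsilon/8)C\tau^\circ+\varepsilon\Gamma^\circ/16-2^u\ln(12\cdot4^uH).\tag{7}$$

Now add (7) and all the inequalities (6). Using $C\sum_t\tau_t\ge\Lambda$ and $\ln H=\Lambda-14$, we find

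$$F_i\ge\Lambda-3+\frac{\Gamma_i}{16\Lambda}-2^u(\Lambda-4+2u).$$

If $u=0$, the right side is at least $1$. If $u\ge1$, the copy $(i,u-1)$ was deleted, so $\Gamma_i\ge4^{u-1}\Lambda^3$. Then $\Gamma_i/(16\Lambda)\ge4^u\Lambda\ge2^u(\Lambda+2u)$, and again $F_i>0$. □

Lemmas 3 and 4 prove Theorem 3. By Lemma 2, the number of operations is polynomial in $m$ and $1/C$. We now return to r-of-k functions.

**Proof of Theorem 2.** First let $2\le r\le k-1$. Then $p/q\le2$ and $(1-q)/(1-p)\le2$. Hence the ratios in (1) lie in $[1/2,2]$, and $C\le\ln2$. For a variable $h$, put $b_i=y_ia_{y_i}(h(x_i)-\theta)$. By (1), $g_i\in[-1/2,1]$ and

$$g_i=-\lambda_{y_i}y_i(h(x_i)-\pi_i),\qquad\text{where }\ \lambda_+=\frac{p-\theta}{p(1-p)},\quad\lambda_-=\frac{\theta-q}{q(1-q)}.$$

By (2), one call to the weak learner with the weights $\lambda_{y_i}D_i$ therefore implements a $C$-oracle. Theorem 3 yields coefficients for which $\mathrm{sign}\big(\sum_t\alpha_t(h_t(x)-\theta)\big)$ is consistent.

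For $r=1$ we use greedy covering. Give weight $1$ to uncovered positive examples, $0$ to covered ones, and $m$ to negative examples. By (2), the answer vanishes on all negative examples and covers at least a fraction $1/k=1-e^{-C}$ of the uncovered positive ones. After $\lceil L/C\rceil$ iterations at most $me^{-L}\le1/C$ remain, and each further iteration covers at least one. We output the disjunction of the answers.

The case $r=k$ reduces to $r=1$ by negating all variables and labels, which preserves (2) and $C$. □

If a constant factor may be lost, the parameters need not be known.

**Corollary 4.** Without knowing $r$ or $k$, and selecting each base hypothesis by minimizing $Z$, one can find a consistent linear threshold function in $O(K\log(2+m/K))$ iterations.

**Proof.** Normalize $D$ and let $h$ minimize $Z$. By Fact 2, $Z(h)\le e^{-B}$. Omitting values $\xi$ of weight zero, define

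$$\psi(\xi)=\frac{W_{+,\xi}-W_{-,\xi}}{2(W_{+,\xi}+W_{-,\xi})},\qquad A=\sum_\xi\frac{(W_{+,\xi}-W_{-,\xi})^2}{W_{+,\xi}+W_{-,\xi}}.$$

Then $A\ge\sum_\xi(\sqrt{W_{+,\xi}}-\sqrt{W_{-,\xi}})^2=1-Z(h)$. The numbers $b_i=y_i\psi(h(x_i))$ satisfy $|b_i|\le1/2$ and

$$\sum_iD_ie^{-b_i}\le\sum_iD_i(1-b_i+b_i^2)=1-A/4.$$

So we have a $C'$-oracle for every $C'\le\min\{1/8,(1-e^{-B})/4\}$, and this threshold is $\Omega(1/K)$.

Run Figure 1 with $C'=1/8,1/16,\dots$, abandoning a run as soon as an answer violates (3). Each run makes $O(\ln(e+mC')/C')$ calls. The sum of these bounds over the powers of two down to $\Omega(1/K)$ is $O(K\log(2+m/K))$. □

## 4 Lower Bounds

We first show that Theorem 2 is optimal up to the coefficient of $\ln L$ and the additive constant.

**Theorem 5.** Let $r$, $k$ and $m\ge3$ be given.

(a) There are a sample of at most $m$ examples and an admissible weak learner with which every boosting algorithm needs at least $(L-3\ln L-O(1))/C$ iterations to become consistent.

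(b) Even if the weak learner always returns a variable of least weighted error, every deterministic boosting algorithm needs at least $(L-3\ln\ln m-O(1))/C$ iterations on some sample of $m$ examples.

As in [Fre95, FS99, KY15], the hard samples are random. We use the $\epsilon$-net theorem in the following form [BEHW89]. Suppose that every event of a family has probability at least $\mu$, and that the family cuts at most $\Pi$ subsets out of any $2m$ points. If $\mu m\ge8$, then $m$ independent draws miss some event of the family with probability at most $2\Pi\,2^{-\mu m/2}$. For the error sets of linear threshold functions on $t$ out of $n$ variables, Sauer's lemma gives, when $t<2m$,

$$\ln\Pi\le t\ln\frac{en}t+(t+1)\ln\frac{2em}{t+1}.\tag{8}$$

Call a pair $0\le q<p<1$ *moderate* if either $p(1-q)\le100\,q(1-p)$, or $q=0$ and $p\le1/2$.

**Lemma 5.** Let $(p,q)$ be any moderate pair, $C=C(p,q)$ and $L=\ln(e+mC)$. For some $n$, there is a labeled sample of at most $m$ examples over $n$ variables with the following properties. Every positive example has at least $pn$ ones, and every negative example has at most $qn$ ones. Every consistent linear threshold function uses at least $(L-3\ln L-O(1))/C$ variables.

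**Proof.** We may assume that $L$ exceeds a large constant. Let $t=\lfloor(L-3\ln L)/C\rfloor$. Since $C=O(1)$, we have $L/2\le tC\le L$. Let $n=t+\lceil ALt\rceil$, where $A$ is a large constant.

Draw an example by choosing a uniform label and then $n$ independent bits, with mean $p$ for a positive label and mean $q$ for a negative one. Call the example *good* if its number of ones is as required.

Fix $t$ coordinates, and condition on their containing between $qt$ and $pt$ ones. A positive example is then good if the number of ones in the other coordinates exceeds its mean by at least $(p-q)t$. This number has variance $\sigma^2\ge ALt\,p(1-p)$. Lemma B(i) of the Appendix gives $(p-q)t=O(\sigma/\sqrt A)$ and $\sigma^2=\Omega(A)$. By the Berry–Esseen theorem, the example is good with conditional probability at least $1/4$. The same argument applies to negative examples if $q>0$, and they are always good if $q=0$.

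By Lemma B(ii), for any function of $t$ coordinates, a random example is therefore both good and misclassified with probability at least

$$\mu=\Omega\big(e^{-tC}/\sqrt{tC}\big).$$

Thus $\mu m=\Omega(L^{5/2}/C)$, whereas (8) is $O(tL)=O(L^2/C)$. By the $\epsilon$-net theorem, there is a choice of $m$ examples in which every linear threshold function on $t$ variables misclassifies a good example. Keep only the good examples. □

**Proof of Theorem 5.** By negation we may assume $r<k$, so that $(r/k,(r-1)/k)$ is moderate.

(a) Take the sample of Lemma 5 and append $k$ relevant variables. Set $r$ of them to one in each positive example and $r-1$ in each negative example. By averaging, one of the original $n$ variables always satisfies (2). Let the weak learner return such a variable. The output is then a linear threshold function of original variables, and Lemma 5 applies.

(b) Let $t=\lfloor(L-3\ln\ln m)/C\rfloor$. We may assume that $tC$ exceeds a large constant. Then $m$ is large and $t,k\le m$. Draw $m$ examples as in Lemma 5, but with $n=m^5$, and keep all of them. By Lemma B(ii), we can now take $\mu m=\Omega((\ln m)^{5/2}/C)$, while (8) is $O((\ln m)^2/C)$. So with probability at least $3/4$, no linear threshold function on $t$ of these variables is consistent.

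Append $k$ relevant variables. Independently in each example, set a uniformly random subset of $r$ or $r-1$ of them to one, according to the label. Let ties be broken in favor of the original variables. It remains to show that a relevant variable is unlikely to be returned in the first $t$ iterations.

Condition on the labels, and view each variable as a column of $m$ bits. The original columns are independent and identically distributed. Each relevant column has the same distribution and is independent of the original ones. Run the algorithm with the weak learner restricted to the original columns. Call a query *bad* if a fresh column has probability more than $m^{-3}$ of having strictly smaller error than all original columns.

A fixed sequence of $s<t$ returned indices determines the next query as a function of those columns alone. For this query, let $\zeta$ be the least number such that a fresh column has error at most $\zeta$ with probability more than $m^{-3}$. The query is bad only if all other original columns have error above $\zeta$. Taking a union over index sequences, a bad query occurs with probability at most $tn^t(1-m^{-3})^{n-t}<1/4$.

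If no query is bad, some relevant column wins one of the first $t$ queries with probability at most $tk/m^3<1/4$. Hence, with positive probability, the actual run uses only original variables for $t$ iterations and cannot be consistent. □

We turn to InfoBoost. Let $T_{\rm Info}$ be the largest number of iterations that it needs to become consistent, over all samples of at most $m$ examples of r-of-k functions. The following holds for every tie-breaking rule.

**Theorem 6.** Let $L'=\ln(e+\lfloor m/k\rfloor B)$. Then

$$\frac{L'-3\ln L'-O(1)}B\;\le\;T_{\rm Info}\;\le\;\frac{\ln m}B+1\;\le\;8K\ln m+1.\tag{9}$$

Moreover, $T_{\rm Info}=\Theta(K\log m)$ for all $m\ge k^2$.

For $r\le k/2$ we have $K=\Theta(kr)$, so this proves the conjecture of [HW04b] for $m\ge k^2$. When $\ln m/\ln k\to\infty$, it gives $T_{\rm Info}=(1+o(1))(\ln m)/B$. For disjunctions, that is twice the optimum.

**Proof.** The upper bounds follow from Theorem 1 and Facts 1 and 2.

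For the lower bounds, we *lift* an arbitrary labeled sample $S_0$ to a sample of an r-of-k function. Add $k$ new variables, arranged in a cycle. Replace each positive example by $k$ examples, whose new variables indicate the $k$ cyclic shifts of an interval of length $r$. Do the same for negative examples with length $r-1$. (For $r\in\{1,k\}$ this repeats examples. Removing the repetitions rescales one class, which affects neither the selection nor the next distribution.)

Until a new variable is selected, the $k$ descendants of each example have equal weights. So InfoBoost evolves as on $S_0$, and every new variable has $(p_h,q_h)=(p,q)$. Consequently, no new variable is selected as long as some old variable has $\beta(p_h,q_h)<e^{-B}$.

*Large samples.* Choose $p'=1-q'>1/2$ such that $C'=C(p',q')=-\ln\beta(p',q')$ is slightly larger than $B$. This pair is moderate, since $e^{-2B}\ge1/2$. Let $S_0$ be given by Lemma 5 for $(p',q')$ and $\lfloor m/k\rfloor$. By Fact 2, some old variable always has $\beta(p_h,q_h)\le e^{-C'}<e^{-B}$. So InfoBoost selects only old variables. Letting $C'$ decrease to $B$ gives the lower bound in (9).

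*Small samples.* Suppose that $k$ exceeds a large constant, and let $J$ be the largest even integer with $4(J+1)^2<K$. We use $J$ old variables $s_1,\dots,s_J$, arranged in a cycle, and write their values as $\pm1$. The sample $S_0$ consists of:

- the $J$ sign vectors of cyclic intervals of length $J/2+1$, labeled $+1$;
- their negations, labeled $-1$;
- the four examples $(\pm s^*,\pm1)$, where $s^*$ is the sign vector of $\{1,\dots,J/2\}$.

The lift has $k(2J+4)\le k(\sqrt K+2)\le k^2$ examples. No function of the old variables is consistent, because $s^*$ carries both labels.

The sample $S_0$ is invariant under $(s,y)\mapsto(-s,-y)$. By induction, so is the distribution $D$ while only old variables are selected. In this period, an old variable $h$ has $Z(h)=\sqrt{1-\delta_h^2}$, where $\delta_h=\sum_iD_iy_ih(x_i)$. Furthermore, $\varphi_t(\xi)=\alpha_t\xi$ and $Z_t=1/\cosh\alpha_t$ for some real $\alpha_t$.

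Suppose that the first $t$ selections are old variables, and put $\Psi=Z_1\cdots Z_t$. Every old variable has $\delta_h=4/(2J+4)$ under the uniform distribution. Theorem 1 and Jensen's inequality thus give $\ln(1/\Psi)\le(2/J)\sum_{j\le t}|\alpha_j|$. We also have $\ln\cosh\alpha\ge x|\alpha|-x^2$ for $0\le x\le1$. Taking $x=4/J$,

$$\ln\frac1\Psi=\sum_{j\le t}\ln\cosh\alpha_j\ge2\ln\frac1\Psi-\frac{16t}{J^2}.$$

Hence $\Psi\ge e^{-16t/J^2}$, which is at least $4/J$ for $t\le(J^2/16)\ln(J/4)$.

We claim that for such $t$ the next selection is again an old variable. Choose $\nu\in\{-1,+1\}$ with $\nu G(s^*)\le0$, where $G$ is the current vote. The examples $(s^*,-\nu)$ and $(-s^*,\nu)$ have nonnegative margins, so their total weight is at most $1/(J\Psi)\le1/4$. The quantity $y(\sum_js_j+\nu s_1)$ equals $-1$ on these two examples and is at least $1$ on all others. Its mean is therefore at least $1/2$, and some old variable has

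$$|\delta_h|\ge\frac1{2(J+1)}>\frac1{\sqrt K}.$$

By Fact 1, this variable has $\beta(p_h,q_h)=Z(h)<e^{-B}$, which proves the claim. So InfoBoost needs $\Omega(K\log K)$ iterations on this sample.

Finally, let $m\ge k^2$. We may assume that $m$ exceeds a large constant, since otherwise $K\log m=O(1)$. If $m\le k^4$, then $k$ is large and $\log K\ge\frac14\log m$, so the small sample gives $\Omega(K\log m)$. If $m>k^4$, then $L'\ge\frac14\ln m-O(1)$, and (9) gives the same bound. □

## 5 Concluding Remarks

The optimal number of boosting iterations for r-of-k functions is $(1+o(1))\ln(m/K)/C$ as $m/K\to\infty$. InfoBoost falls short of it in two ways. It pays for $\log m$ rather than $\log(m/K)$, and its rate is the Bhattacharyya distance $B$ rather than the Chernoff information $C$.

Several questions remain. The coefficient of $\ln L$ is known only to lie between $-3$ and $7$. Our constant $c_0$ is very large, so Figure 1 is not meant as a practical method. It also needs $r$ and $k$ to attain the exact leading constant, and its coefficients may be negative, so we make no claim about its normalized margins. Finally, we have not determined the worst case of InfoBoost for all $m<k^2$.

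## References

[AGHM21] N. Alon, A. Gonen, E. Hazan, and S. Moran, Boosting simple learners, in *Proc. STOC*, 2021.

[Asl00] J.A. Aslam, Improving algorithms for boosting, in *Proc. COLT*, 200–207, 2000.

[BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler, and M.K. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, *J. ACM* 36(4), 929–965, 1989.

[CCG05] N. Cesa-Bianchi, A. Conconi, and C. Gentile, A second-order Perceptron algorithm, *SIAM J. Comput.* 34(3), 640–668, 2005.

[CT06] T.M. Cover and J.A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[Fre95] Y. Freund, Boosting a weak learning algorithm by majority, *Inform. Comput.* 121(2), 256–285, 1995.

[FS97] Y. Freund and R.E. Schapire, A decision-theoretic generalization of on-line learning and an application to boosting, *J. Comput. Syst. Sci.* 55(1), 119–139, 1997.

[FS99] Y. Freund and R.E. Schapire, Adaptive game playing using multiplicative weights, *Games and Economic Behavior* 29, 79–103, 1999.

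[GLM19] A. Grønlund, K.G. Larsen, and A. Mathiasen, Optimal minimal margin maximization with boosting, in *Proc. ICML*, 2019; arXiv:1901.10789.

[HW04a] K. Hatano and M.K. Warmuth, Boosting versus covering, in *Advances in Neural Information Processing Systems 16*, 1109–1116, 2004.

[HW04b] K. Hatano and O. Watanabe, Learning r-of-k functions by boosting, in *Proc. ALT*, 2004; Technical Report C-194, Tokyo Institute of Technology.

[KW99] J. Kivinen and M.K. Warmuth, Boosting as entropy projection, in *Proc. COLT*, 134–144, 1999.

[KY15] P. Klein and N.E. Young, On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms, *SIAM J. Comput.* 44(4), 1154–1172, 2015.

[LM15] S. Lovett and R. Meka, Constructive discrepancy minimization by walking on the edges, *SIAM J. Comput.* 44(5), 1573–1582, 2015.

[PT26] A. Prairie and L.-Y. Tan, Boosting with list-decodable codes, arXiv:2607.05791, 2026.

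[Spe85] J. Spencer, Six standard deviations suffice, *Trans. Amer. Math. Soc.* 289(2), 679–706, 1985.

[SS99] R.E. Schapire and Y. Singer, Improved boosting algorithms using confidence-rated predictions, *Machine Learning* 37(3), 297–336, 1999.

[You95] N.E. Young, Randomized rounding without solving the linear program, in *Proc. SODA*, 170–178, 1995.

## Appendix

**Lemma A.** Let $0<C\le\ln2$, $-1/2\le g\le1$, $b=C-\ln(1+g)$ and $\kappa=g+b$. For $0<\sigma\le1-\varepsilon$ and $|d|\le1/4$,

$$\ln(1+\sigma g+d)\ge\sigma\Big(C+\frac\varepsilon8(\kappa-C)\Big)-(\sigma b-d)+\frac{(\sigma b)^2-(\sigma b-d)^2}2-|d|(65\sigma\kappa+8d^2).$$

**Proof.** On $[0,1]$, the second derivative of $s\mapsto\ln(1+sg)$ is at most $-g^2/4$. Together with (4), this gives

$$\ln(1+\sigma g)\ge\sigma\ln(1+g)+\frac{\sigma(1-\sigma)g^2}8\ge\sigma(C-b)+\frac{\sigma\varepsilon}8(\kappa-C).$$

The function $\ln(1+x)-x+x^2/2$ has derivative $x^2/(1+x)$. Between $\sigma g$ and $\sigma g+d$ we have $1+x\ge1/4$, so this derivative lies between $0$ and $8(\sigma^2g^2+d^2)\le64\sigma\kappa+8d^2$. Hence

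$$\ln(1+\sigma g+d)-\ln(1+\sigma g)\ge d-\sigma gd-\frac{d^2}2-|d|(64\sigma\kappa+8d^2).$$

Since $g=\kappa-b$, we have

$$-\sigma gd-\frac{d^2}2=\frac{(\sigma b)^2-(\sigma b-d)^2}2-\sigma\kappa d.$$

Adding the two inequalities proves the lemma. □

**Lemma B.** Let $(p,q)$ be moderate and $C=C(p,q)$. Let $P^t$ and $Q^t$ be the product distributions on $\{0,1\}^t$ with means $p$ and $q$, and let $|x|$ be the number of ones in $x$.

(i) For each nonzero $\pi\in\{p,q\}$, we have $C=O(\pi(1-\pi))$ and $(p-q)^2=O(C\pi(1-\pi))$.

(ii) If $tC$ exceeds a sufficiently large constant, then

$$\sum_{x:\ qt\le|x|\le pt}\min\{P^t(x),Q^t(x)\}=\Omega\big(e^{-tC}/\sqrt{tC}\big).$$

**Proof.** If $q=0$, then $C=-\ln(1-p)\in[p,2p]$, which gives (i). The point $x=0$ contributes $e^{-tC}$ to the sum in (ii).

Let $q>0$ and $V=\theta(1-\theta)$. Since the pair is moderate, $s(1-s)=\Theta(V)$ for all $s\in[q,p]$. We have

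$$C=\int_\theta^p\frac{s-\theta}{s(1-s)}\,ds,\qquad a_+=\int_\theta^p\frac{ds}{s(1-s)},$$

and the analogous formulas hold on $[q,\theta]$. Therefore $p-\theta$ and $\theta-q$ are $\Theta(\sqrt{CV})$, and $a_\pm=\Theta(\sqrt{C/V})$. As $a_+\le\ln100$, we get $C=O(V)$. This proves (i).

For (ii), let $A$ be a large constant, and consider the set $X$ of all $x$ with $\big||x|-\theta t\big|\le A\sqrt{V/C}$. Under $R^t$, this window extends $A/\sqrt{tC}$ standard deviations to each side of the mean. The error in the Berry–Esseen theorem is $O(1/\sqrt{tV})=O(1/\sqrt{tC})$. Hence $R^t(X)\ge1/\sqrt{tC}$ when $A$ is large and $tC\ge A^2$.

By (1), both $P^t(x)$ and $Q^t(x)$ are at least $e^{-tC-O(A)}R^t(x)$ for $x\in X$. For large $tC$, every $x\in X$ also satisfies $qt\le|x|\le pt$. Summing over $X$ gives (ii). □
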